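# A CONVERSE TO DERMAN'S THEOREM ON UP-AND-DOWN EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that an observation can be made at any integer level $i$, and that it gives the response 1 with probability $F(i)$ and the response 0 otherwise. Here $F$ is an unknown distribution function, and the point $\theta$ at which it reaches a given value $\alpha$, $0<\alpha<1$, is to be estimated. Dixon and Mood [4] treated the median of a normal $F$. Derman [3] removed the parametric assumption. For $\alpha\ge\frac12$ his rule lowers the level by one with probability $1/(2\alpha)$ after a 1, and raises it by one in all other cases; for $\alpha<\frac12$ the rule is reflected. If $F$ is continuous and strictly increasing, the most frequently used level is eventually within one unit of $\theta$.

Similar results are known for the biased coin rule [5], for other randomized rules using one observation [9], for groups of observations [8], and for the $k$-in-a-row rule [13]. Bortot and Giovagnoli [1] established optimality properties of the biased coin rule, and [12] surveys the subject. These rules all move one level at a time, and the proofs use the explicit stationary law of a birth-and-death chain. Longer steps are also used, as in the weighted rule of Kaernbach [11] and the rules simulated by García-Pérez [7]. The resulting chains are in general not reversible.

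In this note we ask for which rules Derman's conclusion is true. We answer the question for rules which act in the same way at all levels and keep no memory from one stage to the next, under conditions (A1)–(A3) below. The steps may be unbounded. The answer is an explicit factorization together with two inequalities, and it implies that each such rule has exactly the long-run frequencies of a rule with unit steps. The same method gives an optimum property of Derman's own rule.

A *rule* proceeds in stages. In a stage, $N\ge1$ observations are made at the current level, $N$ being a stopping time, and the level is then changed by an integer $J$. Both $N$ and $J$ depend only on the responses of that stage and on fresh randomization. We write $P_p$ and $E_p$ for a stage in which the response probability is $p$. The set of possible values of $J$ is the same for all $0<p<1$. Every rule is assumed to satisfy the following conditions.

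(A1) $\sup_{0\le p\le1}E_p[(1+|J|)\lambda^N]<\infty$ for some $\lambda>1$.

(A2) $E_pJ>0$ for $0\le p<\alpha$, and $E_pJ<0$ for $\alpha<p\le1$.

(A3) The possible values of $J$ have greatest common divisor 1.

For bounded $N$, (A1) asks only that the steps have finite means. Put

$$
(1)\qquad q_p(j)=\frac{P_p(J=j)-\delta_0(j)}{E_pN},\qquad T(j)=\sum_{l\ge j}q_\alpha(l),
$$

where $\delta_x$ is the indicator of $x$. We say that the rule *factors* if there are functions $u$ and $d$ such that

$$
(2)\qquad q_p(j)=u(p)T(j)-d(p)T(j+1)\qquad(0<p<1,\ j=0,\pm1,\dots).
$$

Every rule with $|J|\le1$ factors.

A *curve* is a non-decreasing sequence with $0<F(i)<1$ and $F(-\infty)<\alpha<F(\infty)$. It is *regular* if it increases strictly from 0 to 1 and never equals $\alpha$. A regular curve is the restriction of a continuous, strictly increasing distribution function, and $k<\theta<k+1$ for an integer $k$ determined by the curve.

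Let $v_i$ be the limiting proportion of observations made at level $i$. A level which maximizes $v_i$ is a *mode*. We call a rule *valid* if, for every regular curve, no level other than $k$ and $k+1$ is a mode. As shown after Lemma 1, validity implies Derman's conclusion for regular curves, and that conclusion implies the hypothesis of (a) below.

**THEOREM 1.** (a) *If for every regular curve at least one of $k$, $k+1$ is a mode, then the rule factors.*

(b) *If the rule factors, then $u$ and $d$ are positive on $(0,1)$ and, for every curve,*

$$
(3)\qquad \frac{v_{i+1}}{v_i}=\frac{u(F(i))}{d(F(i+1))}.
$$

*Moreover, there is a rule with the same $N$ and with $|J|\le1$ which has the same $v$ for every curve.*

(c) *A rule is valid if and only if it factors and*

$$
(4)\qquad
\begin{aligned}
u(p_1)u(p_2)&<d(p_3)\max\{u(p_1),d(p_2)\}&&(0<p_1<\alpha<p_2<p_3<1),\\
d(p_3)d(p_2)&<u(p_1)\max\{d(p_3),u(p_2)\}&&(0<p_1<p_2<\alpha<p_3<1).
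\end{aligned}
$$

*These inequalities hold whenever $u$ is non-increasing and $d$ is non-decreasing.*

With bounded steps, a rule which does not factor cannot be saved by allowing a larger error.

**THEOREM 2.** *Suppose that $J$ is bounded and the rule does not factor. Then for every positive integer $D$ there is a regular curve for which every mode is farther than $D$ from $\theta$, and for which $v$ has more than $D$ strict local maxima. This applies to every rule whose upward steps all have one size and whose downward steps all have another.*

Thus the weighted rules of [11] with unequal integer steps fail. The curves which show this are nearly flat over a long range.

Now let $N=1$, and let $\mu_y$ be the law of $J$ after the response $y$. Following Cheung [2], call the rule *coherent* if it never moves up after a 1 or down after a 0.

**THEOREM 3.** *A rule with $N=1$ is valid if and only if there are constants $A,B\ge0$ such that*

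$$
(5)\qquad \mu_0(j)-\mu_1(j)=AT(j)+BT(j+1)\qquad\text{for all }j.
$$

*In that case*

$$
(6)\qquad \frac{v_{i+1}}{v_i}=\frac{1-A(F(i)-\alpha)}{1+B(F(i+1)-\alpha)}.
$$

*A coherent rule with $N=1$ is valid if and only if*

$$
(7)\qquad \mu_0(j)=\beta_0(1-\rho)\rho^{j-1},\qquad \mu_1(-j)=\beta_1(1-\sigma)\sigma^{j-1}\qquad(j\ge1),
$$

*where $0\le\rho,\sigma<1$, $\ 0<\beta_0,\beta_1\le1$, $\ \rho\beta_1\le\beta_0$ and $\sigma\beta_0\le\beta_1$.*

Here $0^0=1$. Taking $\beta_0=\beta_1=1$, we see that a weighted rule becomes valid when its two steps are replaced by geometric steps with the same means. It is familiar that geometric laws lead to solvable chains. The theorem shows that among coherent rules with $N=1$ no other law will serve.

In dose finding one often wants the single level $i^*$ which minimizes $|F(i)-\alpha|$. For this problem we take finitely many levels $1,\dots,m$, with $m\ge2$, and let the moves depend on the level. A *first-order design* is any pair of stochastic matrices $Q_0,Q_1$ with $Q_0+Q_1$ irreducible. After the response $y$ at level $i$, the next level is drawn from row $i$ of $Q_y$. The design is *exact* if $i^*$ is the only mode for every strictly increasing $F$, with values in $(0,1)$, for which $i^*$ is unique.

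**THEOREM 4.** *A first-order design is exact if and only if there are constants $0<A_i\le1/\max(\alpha,1-\alpha)$ such that, for all such $F$,*

$$
(8)\qquad \frac{v_{i+1}}{v_i}=\frac{1-A_i(F(i)-\alpha)}{1+A_i(F(i+1)-\alpha)}\qquad(1\le i<m).
$$

*Derman's rule, with moves out of the range suppressed, is exact. Among all exact first-order designs it maximizes $v_{i^*}$, simultaneously for all such $F$.*

For $\alpha\ne\frac12$ Derman's rule is not coherent. In Section 4 we give a coherent rule on the integers with the same frequencies as his.

**2. Three lemmas.**

For a bounded sequence $h$ write $(L_ph)(i)=\sum_jq_p(j)h(i+j)$. The first lemma collects standard facts.

**LEMMA 1.** (i) *The map $p\mapsto q_p$ is continuous on $[0,1]$ in the norm $\sum_j(1+|j|)|q(j)|$. For bounded $h$, $(L_ph)(i)$ is analytic in $0<p<1$.*

(ii) *For every curve the limits $v_i$ exist with probability 1. They are positive constants with sum 1, and*

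$$
(9)\qquad \sum_iv_i\,(L_{F(i)}h)(i)=0\qquad\text{for every bounded }h.
$$

(iii) *Each ratio $v_y/v_x$ is a measurable function of $F$, and is continuous when finitely many values of $F$ are varied.*

*Proof.* The probability that a stage consists of a given word $w$, with $a$ ones and $b$ zeros, and ends with $J=j$, has the form $c_w(j)p^a(1-p)^b$. By (A1), the words of length $n$ contribute at most $C\lambda^{-n}$ to the norm of the law of $J$, uniformly in $p$. If $0<p<1$ is replaced by a complex $\zeta$ with $|\zeta|\le\lambda^{1/2}p$ and $|1-\zeta|\le\lambda^{1/2}(1-p)$, they contribute at most $C\lambda^{-n/2}$. The same bounds, multiplied by $n$, apply to the series for $E_pN$. Since $E_pN\ge1$, (i) follows.

The levels at successive stages form a Markov chain. It has steps of both signs by (A2), and so is irreducible by (A3). For $i>0$,

$$
E_{F(i)}|i+J|-i=E_{F(i)}J+2E_{F(i)}(-i-J)^+ .
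$$

By the continuity just proved, this tends to $E_{F(\infty)}J<0$ as $i\to\infty$. The case $i\to-\infty$ is symmetric. Thus the expected change of $|i|$ is finite everywhere and is below a negative constant outside a finite set. By Foster's criterion [6] the chain is positive recurrent. Let $\pi$ be its stationary law. The strong law, applied to the cycles between returns to a fixed level, shows that $v_i$ is $\pi_iE_{F(i)}N$ normalized to have sum 1. Equation (9) is then the stationarity of $\pi$.

The ratio $\pi_y/\pi_x$ is the expected number of visits to $y$ in a cycle from $x$. This is a countable sum over paths, and so is measurable. Next let $V$ be a finite set containing $x$, $y$ and the levels at which $F$ is varied. The law of the point of first entry into $V$ involves only the values of $F$ outside $V$. Hence the chain watched on $V$ is a finite irreducible chain whose transition matrix varies continuously. So does its stationary law, which is proportional to $\pi$ on $V$. This proves (iii). ∎

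The observed proportions and their limits are probability vectors, so the convergence in (ii) is uniform in $i$. Hence, as in Lemma 2 of [3], every most frequent level is eventually a mode, and validity implies Derman's conclusion for regular curves. Conversely, the most frequent level is unique each time the largest count increases. If Derman's estimate is eventually at distance less than 1 from $\theta$, it follows that $k$ or $k+1$ is a mode.

Derman computed $v_{i+1}/v_i$ from Harris's formula [10] in terms of first-passage probabilities. We use such probabilities in the other direction, to deduce properties of the rule from an equality between frequencies.

**LEMMA 2.** *Suppose that $v_x=v_y$ for the curve $F$, where $x\ne y$. Let $h(i)$ be the probability under $F$ of reaching $y$ before $x$ from $i$, with $h(x)=0$ and $h(y)=1$. Then, for some $c>0$,*

$$
(10)\qquad (L_{F(i)}h)(i)=c\,(\delta_x(i)-\delta_y(i))\qquad\text{for all }i.
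$$

*If a curve $F'$ differs from $F$ only at the level $l$, and its frequencies also satisfy $v'_x=v'_y$, then*

$$
(L_{F'(l)}h)(l)=(L_{F(l)}h)(l).
$$

*Proof.* The left side of (10) vanishes for $i\ne x,y$ by the Markov property. Its value $c$ at $x$ is positive by irreducibility. Its value at $y$ is $-c$, by (9) and $v_x=v_y$. Applying (9) to $F'$, with the same $h$, gives

$$
0=c(v'_x-v'_y)+v'_l\,\big[(L_{F'(l)}h)(l)-(L_{F(l)}h)(l)\big],
$$

and $v'_l>0$. ∎

This proof does not use the fact that the rule is the same at all levels. It applies equally to a first-order design, with $L_p=(1-p)Q_0+pQ_1-I$.

We record some properties of $T$. Since $\sum_jq_\alpha(j)=0$, we have $T(j)\ge0$ for $j\ge1$ and $T(j)\le0$ for $j\le0$, with $T(1)>0>T(0)$. The sequence $T$ is summable, and $\sum_jT(j)=E_\alpha J/E_\alpha N=0$. Therefore

$$
K(j)=\sum_{l>j}T(l)
$$

is non-negative, and $K(\pm1)<K(0)$. For $|z|=1$ write $\hat f(z)=\sum_jf(j)z^j$. Then $\hat q_\alpha=(1-z^{-1})\hat T$. If $z\ne1$, (A3) gives

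$$
\operatorname{Re}\hat q_\alpha(z)=\sum_{j\ne0}q_\alpha(j)(\operatorname{Re}z^j-1)<0.
$$

Hence

$$
(11)\qquad \hat T(z)\ne0\qquad(|z|=1,\ z\ne1).
$$

Equation (2) says that $\hat q_p=(u(p)-d(p)z^{-1})\hat T$.

Let $S=\{0,\dots,M\}$. A curve *has plateau* $S$ if it equals $\alpha$ exactly on $S$ and otherwise increases strictly from 0 to 1. Given such a curve and an integer $k$ with $-1\le k\le M$, replace its values on $S$ by

$$
(12)\qquad F_\epsilon(i)=\alpha+\epsilon\,(i-k-\tfrac12).
$$

For small $\epsilon>0$ the new curve is regular, with $k<\theta<k+1$. By Lemma 1 (iii), its ratios $v_y/v_x$ tend to those of the original curve as $\epsilon\to0$.

**LEMMA 3.** *Let $\mathcal P$ be a finite set of pairs $x<y$. Suppose that every curve with plateau $S$ has $v_x=v_y$ for some pair in $\mathcal P$. Then for each $0<p<1$ there is a real polynomial $\Phi_p$ in $z$ and $z^{-1}$ such that $\hat q_p=\Phi_p\hat T$. If $S\subset[x,y]$ for every pair in $\mathcal P$, the rule factors.*

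*Proof.* Choose disjoint open intervals $I_l$, $l\notin S$, arranged in increasing order. Let them lie in $(0,\alpha)$ for $l<0$ and in $(\alpha,1)$ for $l>M$, and let them approach 0 and 1 as $l\to-\infty$ and $l\to\infty$. Take $F=\alpha$ on $S$, and take the other values $F(l)$ independent and uniform on the $I_l$.

For some fixed pair in $\mathcal P$ the event $v_x=v_y$ has positive probability. By Fubini's theorem, almost every $F$ in this event has the following property: for each $l\notin S$, the value $F(l)$ can be varied over a set of positive measure without leaving the event. Fix one such $F$, and let $h$ and $c$ be as in Lemma 2.

For $l\notin S$, Lemma 2 gives $(L_ph)(l)=(L_{F(l)}h)(l)$ for a set of $p$ of positive measure. By analyticity this holds for all $0<p<1$. Since $F=\alpha$ on $S$, it follows from (10) that

$$
L_\alpha h=c(\delta_x-\delta_y),
$$

and that $R_p=L_ph$ vanishes outside $S\cup\{x,y\}$.

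The operators $L_p$ and $L_\alpha$ are convolutions with summable sequences, so they commute on bounded sequences. Thus $cL_p(\delta_x-\delta_y)=L_\alpha R_p$. Multiplying the value at $i$ by $z^{x-i}$ and summing, we obtain

$$
c\,\hat q_p(z)(1-z^{x-y})=\hat q_\alpha(z)\Psi_p(z),\qquad \Psi_p(z)=\sum_iR_p(i)z^{x-i}.
$$

Put $G(z)=1+z^{-1}+\dots+z^{x-y+1}$. Cancelling $1-z^{-1}$ gives $c\,\hat q_pG=\hat T\Psi_p$. The zeros of $G$ are simple, lie on the unit circle, and differ from 1. By (11) they are zeros of $\Psi_p$. So $\Phi_p=\Psi_p/(cG)$ is a real polynomial in $z$ and $z^{-1}$, and by continuity $\hat q_p=\Phi_p\hat T$ on the whole circle.

If $S\subset[x,y]$, then $\Psi_p$ is a polynomial in $z^{-1}$ of degree at most $y-x$. Hence $\Phi_p$ is a polynomial in $z^{-1}$ of degree at most 1, which is (2). ∎

**3. Application to general rules.**

*Proof of Theorem 1.* (a) Take any curve with plateau $S=\{0,1\}$. Use (12) with $k=-1,0,1$ and let $\epsilon\to0$. It follows that each of the sets $\{-1,0\}$, $\{0,1\}$, $\{1,2\}$ contains a mode of this curve. If 1 is not a mode, then 0 and 2 are. If 0 is not a mode, then $-1$ and 1 are. So $v_x=v_y$ for one of the pairs $(0,1)$, $(0,2)$, $(-1,1)$. Each of these has $S\subset[x,y]$, and Lemma 3 applies.

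(b) By (11), the sequences $T(j)$ and $T(j+1)$ are linearly independent. Hence $u(\alpha)=d(\alpha)=1$, and $u(p)$ and $d(p)$ are fixed linear combinations of two of the numbers $q_p(j)$. In particular they extend continuously to $[0,1]$, and (2) holds there.

Put $e_i=v_iu(F(i))-v_{i+1}d(F(i+1))$, a summable sequence. With $h=\delta_j$, equations (9) and (2) give $\sum_ie_iT(j-i)=0$ for every $j$. So $\hat e\hat T=0$, and $e=0$ by (11).

For $\alpha<p<1$, apply this to a curve with $F(0)=\alpha$ and $F(i)=p$ for all $i\ge1$. We get $d(p)=v_0/v_1>0$, and $v_{i+1}/v_i=u(p)/d(p)$ for $i\ge1$. Since $v$ is positive and summable, this ratio lies in $(0,1)$. With the symmetric argument we have

$$
(13)\qquad 0<u(p)<d(p)\quad(\alpha<p<1),\qquad 0<d(p)<u(p)\quad(0<p<\alpha).
$$

This proves (3). Also $u(1)<d(1)$, since equality would make $q_1$ a multiple of $q_\alpha$ and so give $E_1J=0$. Likewise $d(0)<u(0)$.

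Summing (2) over $j\ge1$ and over $j\le-1$ gives

$$
\frac{P_p(J>0)}{E_pN}=u(p)K(0)-d(p)K(1),\qquad \frac{P_p(J<0)}{E_pN}=d(p)K(0)-u(p)K(-1).
$$

Define a new step as follows. If $J>0$, move up one level with probability $\frac12$ and down one with probability $K(-1)/(2K(0))$. If $J<0$, move down one level with probability $\frac12$ and up one with probability $K(1)/(2K(0))$. In all other cases stay. The new rule has $q_p(1)=\kappa u(p)$ and $q_p(-1)=\kappa d(p)$, where

$$
\kappa=\frac{K(0)^2-K(1)K(-1)}{2K(0)}>0.
$$

It satisfies (A1)–(A3) and factors with the same $u$ and $d$. By (3) it has the same frequencies.

(c) By (a) we may assume that the rule factors. For a regular curve and $n\ge2$, put $p_1=F(k)$, $p_2=F(k+1)$, $p_3=F(k+n)$. By (3) and (13),

$$
\frac{v_k}{v_{k+1}}=\frac{d(p_2)}{u(p_1)},\qquad
\frac{v_{k+n}}{v_{k+1}}=\frac{u(p_2)}{d(p_3)}\prod_{i=k+2}^{k+n-1}\frac{u(F(i))}{d(F(i))}\le\frac{u(p_2)}{d(p_3)},
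$$

with equality when $n=2$. So the first line of (4) implies that no level above $k+1$ is a mode. Symmetrically, the second line implies that no level below $k$ is a mode.

Conversely, suppose the first line fails at $p_1,p_2,p_3$. A regular curve with these values at $k,k+1,k+2$ has $v_{k+2}\ge\max(v_k,v_{k+1})$, so the rule is not valid. The second line is treated in the same way.

Finally let $u$ be non-increasing and $d$ non-decreasing. Then (13) gives $u(p_2)<d(p_2)\le d(p_3)$ in the first line of (4), and $d(p_2)<u(p_2)\le u(p_1)$ in the second. Both inequalities follow. ∎

*Proof of Theorem 2.* Let $r$ and $-s$ be the largest and smallest possible steps. Put $M=2(r+s)(D+1)$, $S=\{0,\dots,M\}$ and $W=\{-D,\dots,M+D\}$.

We claim that for some curve with plateau $S$ the numbers $v_i$, $i\in W$, are all different. Otherwise Lemma 3, with $\mathcal P$ the set of all pairs from $W$, gives $\hat q_p=\Phi_p\hat T$. The extreme powers of $z$ in $\hat q_p$ are $-s$ and $r$, while those in $\hat T$ are $1-s$ and $r$. So the extreme powers in $\Phi_p$ are $-1$ and 0. The rule then factors, contrary to hypothesis.

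Fix such a curve. At most one point of $W$ is a mode, so one of the disjoint intervals $[-D,D]$ and $[M-D,M+D]$ contains no mode. Use (12) with $k=-1$ in the first case and $k=M$ in the second. For small $\epsilon$ the same interval still contains no mode. Every mode of the resulting regular curve is therefore farther than $D$ from $\theta$.

To count local maxima, return to the curve with the plateau and take $h$ in (9) to be the indicator of $[j,\infty)$. Only the levels $j-r,\dots,j+s-1$ contribute. If these lie in $S$, we get $\sum_lT(l)v_{j-l}=0$. Since $T(l)=K(l-1)-K(l)$, this is

$$
\sum_{l=1-s}^{r-1}K(l)\,(v_{j-l}-v_{j-l-1})=0.
$$

The weights are non-negative, $K(0)>0$, and no difference is zero. Hence $v$ both rises and falls within every block of $r+s$ consecutive levels of $S$. Two adjacent disjoint blocks then contain a rise followed by a fall, and so a strict local maximum. There are thus at least $D+1$ strict local maxima, and they persist for small $\epsilon$.

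For the last assertion, suppose the only non-zero steps are $r$ and $-s$, with $r\ne s$. By symmetry we may take $r\ge2$. Then $q_p(1)=0$ and $T(1)=T(2)>0$. Equation (2) would give $u=d$, which contradicts (13). ∎

The oscillation is easy to see in a limiting case. Let $\alpha=\frac23$, and move up two levels after a 0 and down one after a 1. If $F(i)=0$ for $i\le0$ and $F(i)=\frac23$ over a long range beginning at 1, the frequencies at $0,1,2,\dots$ are proportional to $1,\frac32,\frac94,\frac{15}8,\frac{33}{16},\dots$. The largest of these occurs at level 2. Yet an arbitrarily small change in $F$ puts $\theta$ at the far end of the range.

**4. Application to single observations.**

*Proof of Theorem 3.* When $N=1$ we have $q_p=q_\alpha-(p-\alpha)(\mu_0-\mu_1)$. So the rule factors if and only if (5) holds for some real $A$ and $B$, and then

$$
u(p)=1-A(p-\alpha),\qquad d(p)=1+B(p-\alpha).
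$$

If $A,B\ge0$, Theorem 1 shows that the rule is valid and gives (6). If the rule is valid, let $p_1,p_2\to\alpha$ in the first line of (4). This gives $d(p_3)\ge1$, so $B\ge0$. The second line gives $A\ge0$ in the same way.

Suppose that the rule is coherent and factors. Taking $p=1$ and $j\ge1$ in (2) gives $T(j+1)=\rho T(j)$, where $\rho=u(1)/d(1)$. Taking $p=0$ and $j\le-1$ gives $T(j)=\sigma T(j+1)$, where $\sigma=d(0)/u(0)$. Both ratios lie in $[0,1)$. Hence the steps have the form (7).

Conversely, consider a coherent rule of the form (7). Condition (A2) says that

$$
\frac{1-\rho}{(1-\alpha)\beta_0}=\frac{1-\sigma}{\alpha\beta_1}.
$$

Call this common value $\gamma$. For $j\ge1$ we have $\mu_0(j)=\gamma\beta_0T(j)$ and $T(j+1)=\rho T(j)$. For $j\le-1$ we have $-\mu_1(j)=\gamma\beta_1T(j+1)$ and $T(j)=\sigma T(j+1)$. So for $j\ne0$ equation (5) reduces to

$$
A+\rho B=\gamma\beta_0,\qquad \sigma A+B=\gamma\beta_1.
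$$

It then holds for $j=0$ as well, because both sides of (5) have sum zero. The solution is

$$
(14)\qquad A=\frac{\gamma(\beta_0-\rho\beta_1)}{1-\rho\sigma},\qquad B=\frac{\gamma(\beta_1-\sigma\beta_0)}{1-\rho\sigma}.
$$

These are non-negative exactly under the stated conditions. ∎

Derman's rule has $A=B=1/\max(\alpha,1-\alpha)$. For $\alpha\le\frac12$, the usual case in toxicity trials, consider instead the following coherent rule on the integers.

> After a 0, move up one level with probability $1/(2(1-\alpha))$, and otherwise stay. After a 1, move down $j$ levels with probability $2\alpha(1-2\alpha)^{j-1}$, $j\ge1$.

Here $\rho=0$, $\sigma=1-2\alpha$ and $\gamma=2$, so (14) gives $A=B=1/(1-\alpha)$. This rule never skips a level going up, and it has the same $v$ as Derman's rule for every curve. Its reflection serves for $\alpha\ge\frac12$. For $\alpha\ne\frac12$ the unbounded steps cannot be avoided. Indeed, a valid coherent rule with $N=1$ and bounded steps has $\rho=\sigma=0$, and hence $A=1/(1-\alpha)$ and $B=1/\alpha$. It is the biased coin rule of [5], possibly with additional holding.

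*Proof of Theorem 4.* Let the design be exact, and fix $i<m$. Take $F(i)=F(i+1)=\alpha$, with $F$ otherwise strictly increasing. Raising $F(i+1)$ slightly makes $i$ the mode, and lowering $F(i)$ slightly makes $i+1$ the mode. By continuity, $v_i=v_{i+1}$ for every such $F$.

Fix one of these, and take $h$ and $c$ from Lemma 2 with $x=i$ and $y=i+1$. For $l\ne i,i+1$, that lemma shows that $(L_ph)(l)=0$ for all $p$ near $F(l)$. Being affine in $p$, it vanishes identically. So for every $F$, equation (9) with this $h$ becomes

$$
v_i\,u(F(i))=v_{i+1}\,d(F(i+1)),\qquad u(p)=\frac{(L_ph)(i)}{c},\quad d(p)=-\frac{(L_ph)(i+1)}{c}.
$$

The functions $u$ and $d$ are affine and equal 1 at $\alpha$. They are non-negative on $[0,1]$, because $h(i)=0\le h\le1=h(i+1)$. Thus $u(p)=1-A_i(p-\alpha)$ and $d(p)=1+B_i(p-\alpha)$, with $A_i\le1/(1-\alpha)$ and $B_i\le1/\alpha$.

Write $a=\alpha-F(i)$ and $b=F(i+1)-\alpha$. Then $v_{i+1}-v_i$ has the sign of $A_ia-B_ib$. When $a$ and $b$ are positive and unequal, exactness requires this to be the sign of $a-b$. Hence $A_i=B_i>0$, which proves (8) and the bound on $A_i$.

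Conversely, suppose that (8) holds, and let $F$ be strictly increasing with $i^*$ unique. Since $a+b>0$, the sign of $a-b$ is that of $|a|-|b|$. It is therefore positive for $i<i^*$ and negative for $i\ge i^*$. Now

$$
\frac{v_{i+1}}{v_i}-1=\frac{A_i(a-b)}{1+A_ib},\qquad
\frac{\partial}{\partial A_i}\,\frac{1+A_ia}{1+A_ib}=\frac{a-b}{(1+A_ib)^2}.
$$

The first formula shows that $i^*$ is the only mode. The second shows that every ratio $v_l/v_{i^*}$ is least, and so $v_{i^*}$ is greatest, when every $A_i$ equals $1/\max(\alpha,1-\alpha)$.

For $\alpha\ge\frac12$ Derman's rule has $v_{i+1}/v_i=(2\alpha-F(i))/F(i+1)$, which is (8) with $A_i=1/\alpha$. For $\alpha<\frac12$ the reflected rule has $A_i=1/(1-\alpha)$. ∎

The same argument shows that a total ordering of the levels is indispensable for exactness. Suppose the levels form a finite partially ordered set, as combinations of two drugs do, and that $F$ is only known to increase strictly in that order. Let $x$ and $y$ be incomparable. List first the levels below $x$ or $y$, then $x$ and $y$, and then the rest, respecting the order. This gives a strictly increasing $F$ which equals $\alpha$ at $x$ and $y$ only. For an exact design we obtain as before $v_y/v_x=u(F(x))/d(F(y))$, with $u$ and $d$ affine and equal to 1 at $\alpha$. But now $F(x)$ can be moved to either side of $\alpha$, and in both cases $y$ must become the only mode. This requires $u>1$ on both sides of $\alpha$, which is impossible. Hence no first-order design is exact when two levels are incomparable.
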